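# A short proof of the risk bounds in anisotropic multi-index denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerkyacharian, Lepski and Picard proved an oracle inequality for a kernel estimator with a locally selected multidimensional bandwidth. They deduced minimax and adaptive rates over anisotropic Besov balls. We give a short, self-contained proof of these results for the same estimator. The main idea is to expand the bias along a single increasing path in the lattice of bandwidths, which reduces the anisotropic problem to a one-dimensional thresholding sum. No fixed point theorem, maximal inequality or decomposition into level sets is needed.

*Key words or phrases:* Nonparametric estimation – Lepski's method – Oracle inequality – Anisotropic Besov spaces

## 1. Introduction

The method of Lepski (1990) [7] selects a bandwidth by comparing kernel estimators with one another. Applied at each point, it adapts to inhomogeneous smoothness, as shown by Lepski, Mammen and Spokoiny (1997) [9]. Kerkyacharian, Lepski and Picard (2001) [5] extended it to functions of $d$ variables having smoothness $s_i$ in $\mathbb L_{p_i}$ in the direction $i$. Their main result is a pointwise oracle inequality. From it they obtain the rate $\varepsilon^{2\bar s/(2\bar s+1)}$ in $\mathbb L_p$, where $1/\bar s=\sum_i1/s_i$, in the region

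$$\sum_{i=1}^d\frac1{p_is_i}<1,\qquad \sum_{i=1}^d\frac1{s_i}\Big(\frac p{p_i}-1\Big)_+<2. \tag{1}$$

The argument of [5] has three stages. An oracle bandwidth is produced by a fixed point theorem. The risk is then split according to the position of the selected bandwidth relative to the oracle. Finally, the set where the oracle takes each given value is measured, through a recursion over subsets of coordinates.

The closest later works are Goldenshluger and Lepski (2014) [4] and Lepski and Willer (2019) [10]. They study density models, with selection rules of the type introduced in [3], and their pointwise inequalities have short proofs. To integrate these inequalities, they cut the domain into level sets, choose a bandwidth for each level, and control the bias with the strong maximal operator. Their thresholds carry a logarithm, which remains in the rate in the region (1). Lepski (2015) [8] removes it with another estimator, using upper functions for $\mathbb L_p$ norms of Gaussian fields. These papers, like [6], also treat parameters outside (1), which we do not consider.

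Our aim is to prove the results of [5] by elementary means. We fix one path of bandwidths, which halves one coordinate at each step. If $D_n$ is the largest change of bias that step $n$ can cause, and $\lambda_n$ is the threshold at that step, the local risk is at most a constant times

$$\lambda_0+\sum_{n\ge0}\min(D_n,\lambda_n).$$

Each term involves the smoothness in one direction only. The second condition in (1) says that the path can be oriented so that these terms decrease geometrically in $\mathbb L_p$. This replaces the recursion of [5], and the level sets and maximal inequality of [4, 10].

Several ingredients are borrowed. The three-term decomposition in Section 5 is that of [5]. Collecting all the noise in one residual variable follows [4], and the bias functional $B_k$ is essentially that of [8, 10]. One-parameter families of bandwidths already occur in [4, 8]. Sums of minima, and the way we bound them, come from wavelet thresholding [1, 2]. What we believe to be new is the reduction to such a sum, in Steps 2 and 3 of Section 6.

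Sections 2 and 3 present the model, the procedure and the oracle inequalities, and Section 4 gives the rates. Theorems 1 to 4 contain the theorems with the same numbers in [5]. Theorem 5, which leads to the rates, differs from its counterpart in [5]. A change is necessary, because that statement fails for some intermediate tunings, although not for the two tunings used in Theorems 3 and 4. The proofs are in Sections 5 and 6. The appendix contains the approximation properties of Besov balls, followed by two complements that the proofs do not use.

## 2. Model, basic assumptions

Let $\mathscr D\subset\mathbb R^d$ be an open cube containing $Q=[0,1]^d$. We observe

$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathscr D,$$

where $W$ is a Gaussian white noise and $0<\varepsilon\le1$. The function $f$ is Borel, bounded, and zero outside $\mathscr D$. The Hölder condition imposed in [5] will not be needed.

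We write $\|\cdot\|_q$ and $\|\cdot\|_{q,Q}$ for the norms of $\mathbb L_q(\mathbb R^d)$ and $\mathbb L_q(Q)$. For a fixed $1\le p<\infty$, the risk of an estimator $\tilde f$ over a class $\mathscr F$ is

$$R_\varepsilon(\tilde f,\mathscr F)=\sup_{f\in\mathscr F}\mathbb E_f\|\tilde f-f\|_{p,Q}^p.$$

For multi-indices, $|j|=j_1+\dots+j_d$, while $j\le m$ and the minimum $j\wedge m$ are understood coordinatewise. The canonical basis is $e_1,\dots,e_d$. Constants $C,c>0$ may depend on $d$, $p$, $\mathscr D$, the kernel and the parameters of the class. They never depend on $\varepsilon$, $f$, $t$ or a multi-index.

## 3. The multidimensional procedure. Upper bounds

### 3.1. Preliminaries

Let $K$ be bounded and compactly supported, with $\int K=1$. For $j\in\mathbb N^d$ put $K_j(x)=2^{|j|}K(2^{j_1}x_1,\dots,2^{j_d}x_d)$ and

$$\hat f_j(t)=\int_{\mathscr D}K_j(t-u)\,X_\varepsilon(du)=f_j(t)+\zeta_j(t).$$

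Here $\zeta_j(t)$ is centered Gaussian with standard deviation at most $\varepsilon\|K\|_22^{|j|/2}$, and

$$f_j(t)=K_j*f(t)=\int K(x)f(t_1-2^{-j_1}x_1,\dots,t_d-2^{-j_d}x_d)\,dx.$$

The last integral also defines $f_j$ when some coordinates of $j$ are infinite. In particular $f_\infty=f$, where $\infty$ stands for $(\infty,\dots,\infty)$.

Let $J\in\mathbb N$ satisfy $2^{-J-1}\le\varepsilon^2\le2^{-J}$, and put $j(\varepsilon)=(J,\dots,J)$. The tuning parameter is a multi-index $j^0\le j(\varepsilon)$, and the grid is

$$I=\{j\in\mathbb N^d:\ j^0\le j\le j(\varepsilon)\}.$$

For every $j\ge j^0$, in $I$ or not, set

$$\lambda(j)=\varepsilon\|K\|_2\,2^{|j|/2}\big(1+|j-j^0|\log2\big)^{1/2}.$$

This is an increasing function of $|j|$, and

$$\lambda(j+r)\le2^{|r|/2}(1+|r|)^{1/2}\lambda(j),\qquad r\in\mathbb N^d. \tag{2}$$

In particular, a unit step $j\to j+e_i$ at most doubles $\lambda$.

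### 3.2. The locally adaptive estimator

We recall the construction of [5]. Let $M=2d+(8+8dp)^{1/2}$. An index $j\in I$ is *admissible* at $t$ if

$$|\hat f_m(t)-\hat f_{m\wedge j}(t)|\le M\lambda(m)\quad\text{for all }m\in I\text{ with }|m|\ge|j|.$$

The index $j(\varepsilon)$ is always admissible. Let $\hat j=\hat j(t)$ be an admissible index with $|\hat j|$ minimal, ties being broken in any measurable way. The estimator is

$$f^*_\varepsilon(t)=\hat f_{\hat j}(t).$$

### 3.3. Main result

For $k\in I$ and $t\in Q$ define

$$B_k(t)=\max_{m\in I\cup\{\infty\}}|f_m(t)-f_{m\wedge k}(t)|,\qquad \rho(t)=\min_{k\in I}\{\lambda(k)+B_k(t)\}.$$

The oracle of [5] is described by the directional moduli

$$g_i(r)=\max_m|f_m(t)-f_{m^{(i)}}(t)|,\qquad j_i^0\le r\le J.$$

Here $m^{(i)}$ is $m$ with its $i$-th coordinate replaced by $\infty$. The maximum runs over all $m\in\prod_q\{j_q^0,\dots,J,\infty\}$ with $m_i\ge r$. We call $\bar j=\bar j(t)\in I$ an *oracle index* if

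$$g_i(\bar j_i)\le2^{d/2}\lambda(\bar j),\qquad i=1,\dots,d. \tag{3}$$

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $d$ and $p$, such that for all $f$, $\varepsilon$, $j^0$ and $t\in Q$,*

$$\mathbb E_f|f_\varepsilon^*(t)-f(t)|^p\le C_1\,\rho(t)^p, \tag{4}$$

*and, for every oracle index,*

$$\mathbb E_f|f_\varepsilon^*(t)-f(t)|^p\le C_2\,\lambda(\bar j(t))^p. \tag{5}$$

**Theorem 2.** *For every class $\mathscr F$ and every measurable choice of oracle indices,*

$$R_\varepsilon(f_\varepsilon^*,\mathscr F)\le C_2\sup_{f\in\mathscr F}\int_Q\lambda(\bar j(t))^p\,dt.$$

*Remarks:*

1. The index $\bar j$ of [5, Corollary 1] satisfies by definition $g_i(\bar j_i)\le\gamma\lambda(\bar j)$ for all $i$. The factor $\gamma\in[1,2^{d/2}]$ comes from rounding the largest bandwidths to dyadic values. That index is therefore an oracle index, and (5) is Theorem 1 of [5]. We never use its existence, but Section 7.2 gives a direct construction.
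2. In [5] the shifts appear with a minus sign in the bias and a plus sign in the moduli. This is immaterial for an even kernel. We use the sign of the estimator throughout. ◇

## 4. Anisotropic functional spaces

### 4.1. Besov balls

Let $s_i>0$ and $1\le p_i\le\infty$, and fix an integer $l>\max_is_i$. Write $\Delta_yf=f(\cdot+y)-f$. The ball $\mathscr B=B^{(s_1,\dots,s_d)}_{(p_1,\dots,p_d),\infty}(A)$ consists of the functions $f\in\bigcap_i\mathbb L_{p_i}$ that vanish outside $\mathscr D$ and satisfy

$$\|\Delta^l_{he_i}f\|_{p_i}\le A|h|^{s_i},\qquad h\in\mathbb R,\quad i=1,\dots,d.$$

As usual, another order of differences larger than $s_i$ changes only the radius [11]. Under the first condition in (1), these functions have bounded continuous versions (Proposition 1), with which we identify them.

On these balls we use the kernel of [5]. Given a bounded, compactly supported $w$ on $\mathbb R$ with $\int w=1$, it is

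$$K(x)=\prod_{i=1}^dw_l(x_i),\qquad w_l(u)=\sum_{q=1}^l\binom lq\frac{(-1)^{q+1}}q\,w\Big(\frac uq\Big). \tag{6}$$

### 4.2. Minimax and adaptive rates

Let $j^0(s)\in\mathbb N^d$ satisfy

$$2^{-j_i^0(s)}\le\varepsilon^{\frac{2\bar s}{s_i(2\bar s+1)}}\le2^{1-j_i^0(s)},\qquad i=1,\dots,d.$$

The exponent of $\varepsilon$ is less than 2, so $j^0(s)\le j(\varepsilon)$ for small $\varepsilon$, as the definition of the estimator requires.

**Theorem 3.** *Assume (1) and (6), and take $j^0=j^0(s)$. Then*

$$R_\varepsilon(f_\varepsilon^*,\mathscr B)\le C\,\varepsilon^{\frac{2\bar sp}{2\bar s+1}}.$$

**Theorem 4.** *Assume (1) and (6), and take $j^0=0$. Then, for $\varepsilon\le1/e$,*

$$R_\varepsilon(f_\varepsilon^*,\mathscr B)\le C\,\Big(\varepsilon\sqrt{\log\varepsilon^{-1}}\Big)^{\frac{2\bar sp}{2\bar s+1}}(\log\varepsilon^{-1})^{d-1}.$$

*Remarks:*

1. The values $p_i=1$ and $p_i=\infty$, excluded in [5], are allowed. The further condition $\sum_q(1/p_q-1/p_i)/s_q<1$ listed there follows from (1).
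2. As observed in [5], the rate of Theorem 3 is optimal by the lower bound of Nussbaum [12] for Hölder classes. ◇

### 4.3. Classes defined by kernel approximation

Let $K$ again be any kernel as in Section 3.1. Fix $\beta\in(0,\infty)^d$, $\vec p\in[1,\infty]^d$ and $L>0$. Let $\mathscr F(\beta,\vec p,L)$ be the set of functions $f$ as in Section 2 that are bounded by $L$, are continuous at each point of $Q$, and satisfy

$$\|f_{m+e_i}-f_m\|_{p_i,Q}\le L\,2^{-\beta_im_i},\qquad m\in\mathbb N^d,\quad i=1,\dots,d. \tag{7}$$

**Proposition 1.** *If $\sum_i1/(p_is_i)<1$ and $K$ is given by (6), then $\mathscr B\subset\mathscr F(s,\vec p,L)$ for some $L$.*

The proof is in Section 7.1.

**Theorem 5.** *Assume that $\sum_i\beta_i^{-1}(p/p_i-1)_+<2$. Then, for every tuning $j^0$ and every $k\in\mathbb N^d$ with $k\ge j^0$,*

$$R_\varepsilon\big(f_\varepsilon^*,\mathscr F(\beta,\vec p,L)\big)\le C\,(1+|k-j^0|)^{d-1}\Big(\lambda(k)+\max_i2^{-\beta_ik_i}\Big)^p.$$

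*Proof of Theorems 3 and 4.* Let $1/\bar\beta=\sum_i1/\beta_i$, $S\ge1$ and $\delta=(\varepsilon\sqrt S)^{2\bar\beta/(2\bar\beta+1)}$. Suppose that $k\ge j^0$ satisfies $|k-j^0|\le CS$ and $c\delta\le2^{-\beta_ik_i}\le\delta$ for all $i$. Then

$$\lambda(k)\le C\varepsilon\sqrt S\,\delta^{-1/(2\bar\beta)}=C\delta,$$

and Theorem 5 gives

$$R_\varepsilon\big(f_\varepsilon^*,\mathscr F(\beta,\vec p,L)\big)\le C\,S^{d-1}\delta^p. \tag{8}$$

By Proposition 1, this applies to $\mathscr B$ with $\beta=s$. For Theorem 3, take $S=1$ and $k=j^0(s)$. For Theorem 4, take $S=\log\varepsilon^{-1}$ and $k_i=\lceil s_i^{-1}\log_2\delta^{-1}\rceil$. □

*Remarks:*

1. Theorem 5 of [5] concerns uniformly bounded and uniformly Hölder functions on $\mathscr D$ such that, for all $i$ and all $y\in\mathbb R^d$,
$$\Big\|\int K(x)\big[f(\cdot+y.x)-f(\cdot+y.x-y_ix_ie_i)\big]dx\Big\|_{p_i,Q}\le C|y_i|^{\beta_i}, \tag{9}$$
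where $y.x=(y_1x_1,\dots,y_dx_d)$. Take $y=-(2^{-m_1},\dots,2^{-m_d})$, then the same vector with $y_i$ halved, and subtract. This gives (7), so that class is contained in ours.
2. The bound asserted there is (8) with $S=1+|j^0(\beta)-j^0|$, for every $j^0\le j^0(\beta)$. We recover it whenever $2^{-\beta_ij_i^0}\ge c\delta$ for all $i$, by taking $k_i=\max(j_i^0,\lceil\beta_i^{-1}\log_2\delta^{-1}\rceil)\le j_i^0(\beta)$. Without a restriction on $j^0$ the assertion is false, as Section 7.3 shows. ◇

## 5. Proofs of Theorems 1 and 2

Theorem 2 follows from (5) by integration. To prove Theorem 1, we fix $t$ and omit it from the notation. Write $M=2+2a$, so that $a^2\ge p+2$, and put

$$Z=\max_{m\in I}\big(|\zeta_m|-a\lambda(m)\big)_+.$$

### 5.1. Bound for the noise

Let $\xi$ be standard normal and $x\ge0$. Since $(u+x)^2\ge u^2+x^2$ for $u\ge0$, we have $\mathbb E(|\xi|-x)_+^p\le e^{-x^2/2}\,\mathbb E|\xi|^p$.

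The standard deviation of $\zeta_m$ is at most $\sigma_m=\lambda(j^0)2^{|m-j^0|/2}$, and $(\lambda(m)/\sigma_m)^2\ge|m-j^0|\log2$. Therefore

$$\mathbb EZ^p\le\mathbb E|\xi|^p\,\lambda(j^0)^p\sum_{m\ge j^0}2^{-(a^2-p)|m-j^0|/2}\le2^d\,\mathbb E|\xi|^p\,\lambda(j^0)^p. \tag{10}$$

This is the only probabilistic estimate in the proof.

### 5.2. Bound for the error

Fix $k\in I$ and let $R=B_k+Z$. Walk from $k$ to $j(\varepsilon)$ by unit steps. Let $v$ be the first index met with $\lambda(v)\ge R$, or $v=j(\varepsilon)$ if there is none. Since a step at most doubles $\lambda$,

$$\lambda(v)\le\max(\lambda(k),2R). \tag{11}$$

As $v\ge k$, both $f_m$ and $f_{m\wedge v}$ lie within $B_k$ of $f_{m\wedge k}$, for every $m\in I\cup\{\infty\}$. Adding the noise, we get

$$|\hat f_m-\hat f_{m\wedge v}|\le2R+2a\lambda(m)\quad(m\in I),\qquad|\hat f_v-f|\le2R+a\lambda(v). \tag{12}$$

It follows that $v$ is admissible. Indeed, either $v=j(\varepsilon)$, or $R\le\lambda(m)$ whenever $|m|\ge|v|$.

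Hence $|\hat j|\le|v|$. We use (12) with $m=\hat j$, and the admissibility of $\hat j$ with $m=v$:

$$|\hat f_{\hat j}-f|\le|\hat f_{\hat j}-\hat f_{\hat j\wedge v}|+|\hat f_{\hat j\wedge v}-\hat f_v|+|\hat f_v-f|\le4R+(M+3a)\lambda(v).$$

By (11), and after minimizing over $k$,

$$|f_\varepsilon^*-f|\le5M(\rho+Z).$$

Since $\lambda(j^0)\le\rho$, inequality (10) gives (4), with $C_1^{1/p}=5M\big(1+(2^d\,\mathbb E|\xi|^p)^{1/p}\big)$.

To obtain (5), pass from $m$ to $m\wedge k$ one coordinate at a time. When coordinate $i$ changes, its old and new values are both at least $k_i$. The two indices coincide once that coordinate is replaced by $\infty$, so the value of $f_m$ changes by at most $2g_i(k_i)$. Thus $B_k\le2\sum_ig_i(k_i)$. For $k=\bar j$, condition (3) yields $\rho\le(1+2^{1+d/2}d)\lambda(\bar j)$. □

## 6. Proof of Theorem 5

We need a lattice path that follows a prescribed direction.

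**Lemma 1.** *Let $\theta_1,\dots,\theta_d>0$ have sum 1, and let $k\in\mathbb N^d$. There is a sequence $k^0=k$, $k^{n+1}=k^n+e_{i_n}$, such that $k_i^n\ge k_i+\theta_in-d$ for all $i$ and $n$.*

*Proof.* The numbers $k_i^n-k_i-\theta_in$, $1\le i\le d$, have sum zero. Choose for $i_n$ an index where this number is nonpositive. By induction none of them ever exceeds 1, so none is below $-d$. □

### Step 1. Choice of the path

Replacing $p_i$ by $\min(p_i,p)$ preserves both (7) and the hypothesis of the theorem. We may therefore assume $p_i\le p$.

By that hypothesis, there are numbers $\theta_i>(p/p_i-1)/(2\beta_i)$ with sum 1. They are positive, and

$$\eta:=\min_i\Big(p_i\beta_i\theta_i-\frac{p-p_i}2\Big)>0.$$

Let $(k^n)$ be the path of Lemma 1 starting at $k$, and put $\lambda_n=\lambda(k^n)$.

### Step 2. Expansion of the bias

At step $n$, the box $\{u:j^0\le u\le k^n\}$ grows across its face

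$$F_n=\{u\in\mathbb N^d:\ j^0\le u\le k^n,\ u_{i_n}=k^n_{i_n}\}.$$

Define

$$D_n(t)=\max_{u\in F_n}|f_{u+e_{i_n}}(t)-f_u(t)|.$$

Let $m\in I\cup\{\infty\}$ and $t\in Q$. When $r$ increases by one, the index $m\wedge k^r$ either stays fixed or moves from some $u\in F_r$ to $u+e_{i_r}$. Moreover $f_{m\wedge k^r}(t)\to f_m(t)$, because all coordinates of $k^r$ tend to infinity and $f$ is continuous at $t$. Telescoping gives

$$|f_m(t)-f_{m\wedge k^n}(t)|\le\sum_{r\ge n}D_r(t). \tag{13}$$

### Step 3. Reduction to a thresholding sum

For every $n$ we have, on $Q$,

$$\rho\le C\Big(\lambda_n+\sum_{r\ge n}D_r\Big). \tag{14}$$

If $k^n\in I$, this follows from (13). Otherwise some coordinate of $k^n$ exceeds $J$. Then $\lambda_n\ge\|K\|_2$, and

$$\rho\le\lambda(j^0)+B_{j^0}\le\lambda_n+2L\|K\|_1\le C\lambda_n.$$

We deduce that, on $Q$,

$$\rho\le C\Big(\lambda_0+\sum_{r\ge0}\min(D_r,\lambda_r)\Big). \tag{15}$$

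Indeed, fix $t$. If $D_r>\lambda_r$ infinitely often, the series diverges and there is nothing to prove. Otherwise apply (14) with the smallest $n$ such that $D_r\le\lambda_r$ for all $r\ge n$. For these $r$ we have $D_r=\min(D_r,\lambda_r)$. Furthermore, either $n=0$ or

$$\lambda_n\le2\lambda_{n-1}=2\min(D_{n-1},\lambda_{n-1}).$$

This proves (15).

### Step 4. Summation

Put $H=1+|k-j^0|$ and $b=\lambda(k)+\max_i2^{-\beta_ik_i}$. Fix $n$ and write $i=i_n$. By (2), Lemma 1 and the definition of $F_n$,

$$\lambda_n\le b\,2^{n/2}(1+n)^{1/2},\qquad2^{-\beta_ik_i^n}\le Cb\,2^{-\beta_i\theta_in},\qquad\#F_n\le H^{d-1}(1+n)^{d-1}.$$

We use $\min(D_n,\lambda_n)^p\le\lambda_n^{p-p_i}D_n^{p_i}$, bound the maximum over $F_n$ by a sum, and apply (7):

$$\int_Q\min(D_n,\lambda_n)^p\le\lambda_n^{p-p_i}\,\#F_n\,\big(L2^{-\beta_ik_i^n}\big)^{p_i}\le C\,H^{d-1}b^p\,(1+n)^{d-1+p/2}\,2^{-\eta n}.$$

The $p$-th roots of these bounds are summable in $n$. By (15) and Minkowski's inequality, $\|\rho\|_{p,Q}^p\le CH^{d-1}b^p$. Integrating (4) completes the proof. □

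## 7. Appendix

### 7.1. Proof of Proposition 1

The argument follows the classical approximation scheme of Nikolskii [11]. Let $f\in\mathscr B$ and put

$$T_{i,r}f(t)=\int w_l(u)f(t-2^{-r}ue_i)\,du.$$

These operators commute, have norm at most $\|w_l\|_1$ on every $\mathbb L_q$, and satisfy $f_m=T_{1,m_1}\cdots T_{d,m_d}f$. By (6) and a change of variables,

$$T_{i,r}f-f=(-1)^{l+1}\int w(u)\,\Delta^l_{-2^{-r}ue_i}f\,du.$$

Minkowski's inequality then gives

$$\|T_{i,r}f-f\|_{p_i}\le C2^{-s_ir}. \tag{16}$$

Since $f_{m+e_i}-f_m=\big(\prod_{q\ne i}T_{q,m_q}\big)(T_{i,m_i+1}-T_{i,m_i})f$, condition (7) follows.

It remains to prove boundedness and continuity. By commutativity,

$$f_{m+e_i}-f_m=K_{m+e_i}*(f-T_{i,m_i}f)-K_m*(f-T_{i,m_i+1}f).$$

If $p_i'$ is the exponent conjugate to $p_i$, then $\|K_m\|_{p_i'}=2^{|m|/p_i}\|K\|_{p_i'}$. Hölder's inequality and (16) therefore give

$$\|f_{m+e_i}-f_m\|_\infty\le C\,2^{|m|/p_i-s_im_i}.$$

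Choose $\theta_i>1/(p_is_i)$ with sum 1, and follow the path of Lemma 1 from $0$. Along it, these bounds are dominated by a convergent geometric series. So the continuous functions $f_{k^n}$ converge uniformly. They also converge to $f$ in $\mathbb L_1$, since the $K_{k^n}$ form an approximate identity. Thus $f$ has a continuous version, and

$$\|f\|_\infty\le\|K*f\|_\infty+C\le C\|f\|_{p_1}+C.$$

Finally, let $h$ be the diameter of $\mathscr D$. Then $|\Delta^l_{he_1}f|=|f|$ on $\mathscr D$, so $\|f\|_{p_1}\le Ah^{s_1}$. □

### 7.2. Construction of the oracle index

Let $f$ be Hölder on $\mathscr D$ and let $\varepsilon$ be small, as in [5, Corollary 1]. Start from $j=j^0$. As long as $\max_ig_i(j_i)>\gamma\lambda(j)$, increase by one a coordinate where this maximum is attained.

A coordinate equal to $J$ is never increased. Indeed, $g_i(J)\to0$ as $\varepsilon\to0$, whereas $\lambda(j)\ge\|K\|_2/\sqrt2$ when $j_i=J$. The walk therefore stops at some $\bar j\in I$ with $\max_ig_i(\bar j_i)\le\gamma\lambda(\bar j)$.

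The maximum does not increase along the walk. Hence, if $\bar j_i>j_i^0$, then $g_i(\bar j_i-1)$ exceeds the threshold at level $|\bar j|-1$. This implies the remaining requirement of [5], which is the same comparison at level $|\bar j|-d$.

### 7.3. Intermediate tunings

We show that (8), with $S=1+|j^0(\beta)-j^0|$, does not hold for all $j^0\le j^0(\beta)$, even on the class considered in [5].

Take $d=2$, $\mathscr D=(-1,2)^2$, $K=\mathbf 1_{[-1/2,1/2]^2}$, $\beta=(1,1)$ and $p_1=p_2=p>12$. For a large integer $N$, let $\varepsilon=4^{-N}$, $j^0(\beta)=(N,N)$ and $j^0=(N,0)$. The bound in question is then

$$C\,N^{1+p/4}\,2^{-Np}. \tag{17}$$

Put $q=N-\lfloor\frac13\log_2N\rfloor$, and let $f(t)=2^{-q-1}\sin(2\pi2^qt_2)$ on $\mathscr D$. This function is bounded by $1/2$ and is $\pi$-Lipschitz on $\mathscr D$. When $|y_i|<2$, the two points compared in (9) are both inside or both outside $\mathscr D$. When $|y_i|\ge2$, boundedness suffices. So (9) holds uniformly in $N$.

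Let $t\in Q$ and $m\in I$. If $m_2\le q$, then $f_m(t)=0$, because the kernel averages over whole periods. If $m_2>q$, then for large $N$,

$$\lambda(m)\ge2^{-q}\,2^{-3(N-q)/2}(q\log2)^{1/2}\ge2^{-q}\Big(\frac{q\log2}N\Big)^{1/2}\ge2^{-q-1}\ge|f_m(t)|.$$

On the event $\{Z=0\}$, with $Z$ as in Section 5, we thus have $|\hat f_m(t)-\hat f_{j^0}(t)|\le(1+2a)\lambda(m)$ for all $m\in I$. Hence $\hat j=j^0$ and

$$|f_\varepsilon^*(t)|\le a\lambda(j^0)=a2^{-3N/2}=o(2^{-q}).$$

This event has probability at least $1/2$, since

$$\mathbb P(Z>0)\le\sum_{m\ge j^0}e^{-a^2/2}\,2^{-a^2|m-j^0|/2}\le4e^{-a^2/2}<\tfrac12.$$

As $|f|\ge2^{-q-2}$ on two thirds of $Q$, the risk is at least $c\,2^{-qp}$, which is of order $N^{p/3}2^{-Np}$. For $p>12$ and $N$ large, this exceeds (17). □
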